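# How Far Can a Selection Policy Take a Subgraph GNN?

Claude

*Autonomous unpublished manuscript*

## Abstract

Node-based Subgraph GNNs are bounded by 3-WL when their subgraphs come from node deletion, node marking or ego-networks. Better selection policies have been suggested as a way past this bound. We allow every equivariant policy, computable or not, and ask two questions: (1) *Does some policy reach the next level of the WL hierarchy?* and (2) *On which graphs can a policy make these models complete?* The first answer is no. We construct $\Omega(n/\log n)$ graphs on $n$ nodes, pairwise separated by 4-WL, on which any policy followed by any 3-IGN takes only a constant number of values. We also show that one fixed substructure cannot be counted under any policy. The obstruction is symmetry: a single policy lets a constant-depth Subgraph GNN identify every graph whose automorphism orbits have size at most a constant times $\sqrt n/\log n$.

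## 1 Introduction

A node-based Subgraph GNN has two parts: a policy, which selects one subgraph per node, and a network, which processes the resulting bag. Frasca et al. [7] define such policies in full generality. Their 3-WL bound concerns four particular ones, which they show to be computable by third-order Invariant Graph Networks (3-IGNs). They propose policies that 3-IGNs cannot compute as one route beyond 3-WL.

How far this route leads does not seem to have been asked. One might expect it to have no limit. An arbitrary policy knows the isomorphism type of its input, and it makes a decision for every root and every edge. Any given pair of non-isomorphic graphs can be separated by keeping everything in one and deleting everything in the other. Hence no fixed pair of graphs can prove a bound valid for all policies.

**Main contributions.** We prove that there is a limit nonetheless. A policy must respect the automorphisms of its input. We build a large family of graphs on which this leaves only 49 independent decisions, and on which the network learns nothing beyond these decisions. It follows that no policy reaches 4-WL, even if it may attach polynomially many different marks to nodes and edges, and even if a full 3-IGN processes the bag. A related family shows that some fixed substructure cannot be counted.

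Our second contribution is a partial converse. One unmarked policy lets the SUN architecture of [7] identify all graphs with small automorphism orbits. The resulting model is incomparable with $k$-WL for every $k\ge4$.

## 2 Previous and related work

**Expressive power of Subgraph GNNs.** Bags and policies were formalised in [1]. Zhang et al. [13] sharpened the bound of [7]. In their framework, node marking is the strongest standard policy, and its models are strictly weaker than 3-WL. Qian et al. [12] bound models that mark tuples and select them by atomic type. Policies are learned in [2, 12]. The upper bounds in [7, 12, 13] restrict how subgraphs are chosen, whereas we assume only equivariance.

**Highly symmetric structures.** Our graphs extend classical covers of complete bipartite graphs, obtained from generalised Hadamard matrices [4]. Quotients of Heisenberg groups act on these covers. Lewis and Wilson [9] used such quotients to obtain many non-isomorphic groups with the same standard invariants, and we borrow this source of examples. Non-isomorphic coherent configurations with equal intersection numbers are also well studied [6]. We need three properties at once: unboundedly many such examples, boundedly many orbits on node–edge pairs, and separation by 4-WL.

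## 3 Subgraph GNNs with arbitrary node-based policies

**Notation.** Graphs $G=(A,X)$ are finite, simple and possibly node-attributed, with node set $V$ and $n=|V|$. As in [7], $k$-WL is equivalent to folklore $(k-1)$-WL. It separates two graphs exactly when some sentence of $k$-variable counting logic does [3]. Logarithms are binary. Proofs are in the appendices.

A *site* is a triple $(v,i,j)$ with $i=j$ or $i\sim j$. It stands for a possible node or edge of the subgraph rooted at $v$.

**Definition 1 (Node-based policy).** A policy with $L=L(n)$ labels assigns a label $\pi_G(v,i,j)=\pi_G(v,j,i)\in\{0,\dots,L-1\}$ to each site of each $n$-node graph, so that
$$\pi_H(\sigma v,\sigma i,\sigma j)=\pi_G(v,i,j)\quad\text{for every isomorphism }\sigma:G\to H.\tag{1}$$
Label 0 means that the node or edge is left out, and the other labels are marks. A policy is *plain* if it selects unmarked subgraphs, so that $L=2$.

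Condition (1) says that relabelling the input permutes roots and nodes jointly, which is the symmetry studied in [7]. We store the bag in the tensor
$$\mathcal Y_{vij}=\big(\pi_G(v,i,j),\,A_{ij},\,X_i,\,\delta_{ij}\big),$$
with label 0 outside the sites. The network thus also sees the original graph.

**Definition 2 (Third-order network).** Starting from $\mathcal Y$, a third-order network computes finitely many tensors indexed by $V^3$, using:

- any pointwise function of earlier tensors;
- re-indexing, $T'_{v_1v_2v_3}=T_{v_av_bv_c}$ with $a,b,c\in\{1,2,3\}$;
- aggregation, $T'_{v_1v_2v_3}=\phi(\{\!\{T_{v_1v_2w}:w\in V\}\!\})$ for any $\phi$.

It outputs a function of the multiset of entries of its last tensor. We write $G\equiv_\pi H$ if all third-order networks agree on the bags of $G$ and $H$.

Root marks come for free, by re-indexing $\delta$. Every 3-IGN is a third-order network, because its basis maps consist of equality masks, sums and re-indexing. A local aggregation is a product with an adjacency channel followed by a sum. The definition therefore covers DS-GNN, DSS-GNN, SUN and ReIGN(2), under any policy.

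## 4 Symmetries that constrain every policy

Taking $H=G$ in (1) shows that labels are constant on automorphism orbits of sites. We now construct graphs with few such orbits.

Let $q=2^e$ with $e\ge3$, and let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. For $\lambda\in\mathbb F_q\setminus\mathbb F_2$, put
$$\beta(z)=(\mathrm{Tr}\,z,\ \mathrm{Tr}\,\lambda z)\in\mathbb F_2^2 .$$
This map is additive. It is onto because $1$, $\lambda$ and $1+\lambda$ are non-zero.

The nodes are the $8q$ triples $(\varepsilon,x,s)\in\{0,1\}\times\mathbb F_q\times\mathbb F_2^2$. We call $\varepsilon$ the *side*. The four nodes sharing $\varepsilon$ and $x$ form a *fibre*. The *offset* of two nodes is the symmetric function
$$\omega\big((0,x,s),(1,y,t)\big)=s+t+\beta(xy),\qquad \omega\big((\varepsilon,x,s),(\varepsilon,x,t)\big)=s+t,$$
with $\omega=*$ for nodes in different fibres of one side.

**Definition 3 (The graphs $G_\lambda$).** Two nodes are adjacent if they are

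- on opposite sides, with offset $(0,0)$;
- in one fibre of side 0, with offset $(1,0)$; or
- in one fibre of side 1, with offset $(1,0)$ or $(0,1)$.

These graphs have no attributes. They are connected, since each side-1 fibre is a 4-cycle containing a neighbour of every side-0 node.

The *type* $\tau(u,v)$ of a pair consists of its two sides and its offset. The type of a triple lists the types of its three pairs. Types determine equality and adjacency.

**Lemma 4 (Few orbits of sites).** Sites of $G_\lambda$ with the same type are related by a type-preserving automorphism. Up to exchanging $i$ and $j$, there are at most 49 types of sites.

The behaviour of a policy on $G_\lambda$ is therefore described by 49 labels, which we call its *signature* at $\lambda$.

## 5 A representational bound for all policies

The network cannot recover anything about $\lambda$ that the signature omits.

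**Lemma 5 (Networks see only the signature).** If $\pi$ has the same signature at $\lambda,\lambda'\in\mathbb F_q\setminus\mathbb F_2$, then $G_\lambda\equiv_\pi G_{\lambda'}$.

With one more variable, on the other hand, one can compute in the field.

**Lemma 6 (4-WL recovers the parameter).** If $\lambda,\lambda'$ have different minimal polynomials over $\mathbb F_2$, then 4-WL separates $G_\lambda$ and $G_{\lambda'}$.

Together these lemmas give our main result.

**Theorem 7 (Every policy collapses a family that 4-WL separates).** For $q=2^e$, $e\ge3$, there is a family of at least $(q-2)/e$ connected, unattributed graphs on $8q$ nodes such that:

1. 4-WL separates any two of them;
2. for every policy $\pi$ with $L$ labels, they fall into at most $L^{49}$ classes of $\equiv_\pi$.

**Corollary 8 (No policy reaches 4-WL).** For every policy with $O(n^{1/50})$ labels, infinitely many pairs of graphs are separated by 4-WL but by no third-order network on their bags.

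The level is optimal for third-order networks, because 3-IGNs reach 3-WL with no selection at all [10].

The formulas behind Lemma 6 grow with $q$. Our next result shows that the limitation also affects one fixed counting task.

**Theorem 9 (A substructure that no policy can count).** There are a connected graph $F$ and a constant $\eta>0$ with the following property. For every policy $\pi$ with $O(n^\eta)$ labels, there are infinitely many pairs $G\equiv_\pi H$ of connected, unattributed graphs with different numbers of subgraphs isomorphic to $F$.

*Proof idea:* We attach an affine plane to $G_\lambda$ while keeping the number of site orbits bounded. Finitely many subgraph counts then determine the number of solutions of $a(1+a)b(1+b)=\lambda$. This number takes about $\sqrt q$ values.

## 6 A policy for graphs with little symmetry

When orbits are small, a policy has enough freedom to describe the whole graph to the network.

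A SUN layer updates the representation $x^v_i$ of node $i$ in subgraph $v$. Its inputs include $x^v_i$, the sums $\sum_jx^v_j$ and $\sum_ux^u_i$, and the sum over the neighbours of $i$ in subgraph $v$ [7]. We initialise $x^v_i$ with the attributes of $i$ and the membership bit $\pi_G(v,i,i)$.

**Theorem 10 (One policy identifies all graphs with small orbits).** There are a plain policy $\pi^\star$ and constants $\kappa>0$ and $T$ with the following property. Let $G$ have $n\ge2$ nodes and automorphism orbits of size at most $\kappa\sqrt n/\log n$. For every $H\not\cong G$, some $T$-layer SUN with policy $\pi^\star$ separates $G$ and $H$.

For every $k$, there are arbitrarily large non-isomorphic coloured graphs, with colour classes of size at most 4, that $k$-WL does not separate [3]. Theorem 10 applies to them. Combining this with Corollary 8 gives:

**Corollary 11.** SUN with policy $\pi^\star$ is incomparable with $k$-WL for every $k\ge4$.

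## 7 Conclusions

A node-based policy can make a Subgraph GNN separate graphs that defeat any given WL test. It cannot make the model as expressive as 4-WL, or able to count every substructure.

These are asymptotic results. For plain policies, Theorem 7 forces a collision only at $n=2^{58}$. The graph $F$ is not explicit, and $\pi^\star$ uses canonical labelling. Policies that break ties between automorphic nodes, for example by sampling, violate (1) and are not covered.

We leave two questions open. Does some policy make a *message-passing* Subgraph GNN as expressive as 3-WL? How large can the orbits in Theorem 10 be? Our hard graphs have orbits of size $n/2$.

## References

[1] B. Bevilacqua et al. Equivariant subgraph aggregation networks. *ICLR*, 2022.

[2] B. Bevilacqua et al. Efficient subgraph GNNs by learning effective selection policies. *ICLR*, 2024.

[3] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

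[4] D. A. Drake. Partial λ-geometries and generalized Hadamard matrices over groups. *Canad. J. Math.*, 1979.

[5] P. Erdős, A. Rényi. Probabilistic methods in group theory. *J. Analyse Math.*, 1965.

[6] S. Evdokimov, I. Ponomarenko. Separability number and Schurity number of coherent configurations. *Electron. J. Combin.*, 2000.

[7] F. Frasca, B. Bevilacqua, M. M. Bronstein, H. Maron. Understanding and extending subgraph GNNs by rethinking their symmetries. *NeurIPS*, 2022.

[8] G. Lachaud, J. Wolfmann. The weights of the orthogonals of the extended quadratic binary Goppa codes. *IEEE Trans. Inform. Theory*, 1990.

[9] M. L. Lewis, J. B. Wilson. Isomorphism in expanding families of indistinguishable groups. *Groups Complex. Cryptol.*, 2012.

[10] H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.

[11] O. Puny et al. Equivariant polynomials for graph neural networks. *ICML*, 2023.

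[12] C. Qian, G. Rattan, F. Geerts, C. Morris, M. Niepert. Ordered subgraph aggregation networks. *NeurIPS*, 2022.

[13] B. Zhang, G. Feng, Y. Du, D. He, L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. *ICML*, 2023.

## A Proofs for Section 4 – Orbits of sites

*Proof of Lemma 4.* The following permutations preserve sides and offsets, and hence types and edges:

- $\gamma_g$ adds $g\in\mathbb F_2^2$ to the last coordinate of every node;
- $\alpha_a$ sends $(0,x,s)\mapsto(0,x+a,s)$ and $(1,y,t)\mapsto(1,y,t+\beta(ay))$;
- $\alpha'_a$ is defined like $\alpha_a$, with the sides exchanged;
- $\mu_a$, for $a\ne0$, sends $(0,x,s)\mapsto(0,ax,s)$ and $(1,y,t)\mapsto(1,y/a,t)$.

We move each site to a position that depends only on its type. Adjacent nodes on one side share a fibre, so a site never meets three fibres of one side. The maps above are symmetric in the sides. We may thus assume that the site meets at most two fibres of side 0 and at most one of side 1.

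*Step 1.* The maps $\alpha_a,\mu_a$ induce all affine bijections of $x$. Use them to move the side-0 fibres of the site to $x=0$ and $x=1$, in order of appearance.

*Step 2.* The maps $\alpha'_a,\gamma_g$ preserve each side-0 fibre. If the site meets side 1, use them to move its first side-1 node to $(1,0,0)$. The last coordinate of each node of the site now equals its offset from this node.

Otherwise, note that $\gamma_g\alpha'_a$ adds $g$ on the fibre $x=0$ and $g+\beta(a)$ on the fibre $x=1$. As $\beta$ is onto, we can give last coordinate 0 to the site's first node in each fibre. Offsets determine the remaining nodes.

It remains to count types.

- *Nodes.* Sites with $i=j$ correspond to the $2\cdot5+2\cdot4=18$ pair types.
- *Edges between the sides.* Let $i$ be the endpoint on the side of the root $v$. The type is determined by that side, by whether $v,i$ share a fibre, and by $\omega(v,j)$. This gives 16 types.
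- *Edges inside a fibre.* There are three kinds. For each, up to exchanging $i,j$, there are two types with $v$ in that fibre, one with $v$ elsewhere on that side, and two with $v$ on the other side. This gives 15 types.

The total is 49. ∎

## B Proofs for Section 5 – The bound for all policies

### B.1 Third-order networks

*Proof of Lemma 5.* We first show:

$(\dagger)$ The multiset $\{\!\{(\tau(u,w),\tau(v,w)):w\in V\}\!\}$ depends only on $\tau(u,v)$ and $q$.

The table lists all cases, with $h,h'$ ranging over $\mathbb F_2^2$.

| $u,v$ | position of $w$ | $(\omega(u,w),\omega(v,w))$ | nodes per value |
|---|---|---|---|
| one fibre, offset $g$ | that fibre | $(h,h+g)$ | $1$ |
| | rest of that side | $(*,*)$ | $4(q-1)$ |
| | other side | $(h,h+g)$ | $q$ |
| two fibres of one side | fibre of $u$; of $v$ | $(h,*)$; $(*,h)$ | $1$ |
| | rest of that side | $(*,*)$ | $4(q-2)$ |
| | other side | $(h,h')$ | $q/4$ |
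| opposite sides, offset $g$ | fibre of $u$; of $v$ | $(h,h+g)$ in each | $1$ |
| | rest of the side of $u$; of $v$ | $(*,h)$; $(h,*)$ | $q-1$ |

Only the entry $q/4$ needs comment. Write $u=(\varepsilon,x,s)$, $v=(\varepsilon,x',s')$ and $w=(1-\varepsilon,y,t)$. Adding the two offset equations gives $\beta((x+x')y)=h+h'+s+s'$. This has $q/4$ solutions $y$, and each determines $t$. So $(\dagger)$ holds.

If the signatures agree, the two bag tensors are the same function of the triple type. Pointwise maps and re-indexing preserve this property, and aggregation preserves it by $(\dagger)$.

Finally, each side has $4q$ nodes. Applying $(\dagger)$ first with $u=v$ and then in general shows that both graphs have equally many triples of each type. The outputs therefore agree. ∎

### B.2 Separation by 4-WL

*Proof of Lemma 6.* We write counting formulas that depend on $q$ but not on $\lambda$, reusing bound variables. The sides are definable from their degrees, $q+1$ and $q+2$.

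Let $u$ be on side 0 and $w$ on side 1. Their offset is:

- $(0,0)$ exactly when they are adjacent;
- $(1,0)$ exactly when they have a common neighbour on side 0;
- $(1,0)$ or $(0,1)$ exactly when they have a common neighbour on side 1.

So its coordinates $\omega_1,\omega_2$ are definable with three variables.

Write $x_u$ for the field coordinate of a side-0 node $u$. The function $y\mapsto\mathrm{Tr}(ay)$ is constant exactly when $a=0$. Hence $x_u=x_v$ if and only if $\omega_1(u,w)+\omega_1(v,w)$ is constant as $w$ ranges over side 1.

For $\rho\in\mathbb F_q$, define a relation on side 0 by
$$R_\rho(u,v,z)\iff x_u\ne x_v\ \text{ and }\ x_z+x_u=\rho\,(x_v+x_u).$$
The previous paragraph gives a formula $\varphi_1$ for $R_1$. For $w=(1,y,t)$, the bit
$$\omega_1(z,w)+\omega_1(u,w)+\omega_2(v,w)+\omega_2(u,w)\tag{2}$$
equals $\mathrm{Tr}\big((x_z+x_u+\lambda(x_v+x_u))y\big)$ plus a term independent of $w$. Requiring that $x_u\neq x_v$ and that (2) is constant in $w$ gives a four-variable formula $\psi$ for $R_\lambda$.

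For non-zero polynomials $p\in\mathbb F_2[Z]$, define recursively
$$\varphi_{Zp}(u,v,z)=\exists w\,\big(\psi(u,v,w)\wedge\varphi_p(u,w,z)\big),\qquad \varphi_{Zp+1}(u,v,z)=\varphi_{Zp}(v,u,z).$$
These formulas use four variables. The first rule multiplies the ratio by $\lambda\ne0$, and the second adds 1 to it. By induction, $\varphi_p$ defines $R_{p(\lambda)}$ in $G_\lambda$.

The sentence $\exists u\,\exists v\,\exists z\,(z=u\wedge\varphi_p(u,v,z))$ therefore holds exactly when $p(\lambda)=0$. Take $p$ to be the minimal polynomial of $\lambda$. ∎

*Proof of Theorem 7 and Corollary 8.* Choose one $\lambda\in\mathbb F_q\setminus\mathbb F_2$ for each minimal polynomial. Each such polynomial has at most $e$ roots, so we obtain at least $(q-2)/e$ graphs. Lemma 6 gives part 1. There are at most $L^{49}$ signatures, so Lemma 5 gives part 2. If $L=O(n^{1/50})$, some class contains $\Omega(n^{1/50}/\log n)$ graphs. ∎

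### B.3 Counting substructures

*Proof of Theorem 9.* Call the nodes of $G_\lambda$ *old*. Form $H_\lambda$ by adding two kinds of *new* nodes: the $q^2$ points $(x,z)\in\mathbb F_q^2$, and the $q^2$ lines $z=mx+b$. Join each point to the lines through it and to the four nodes $(0,x,s)$. For points and side-0 nodes, call $x$ the *abscissa*.

Pairs of old nodes keep their types. The type of any other pair records the kind of each node (side 0, side 1, point or line). It also records whether the nodes are equal, have equal abscissas, have equal slopes, or are incident.

*(Sites of equal type lie in one orbit.)* Consider the plane maps
$$(x,z)\mapsto(ax+a',\ dz+d'x+d''),\qquad a,d\ne0.$$
A plane map and a composition of maps from Appendix A form a type-preserving automorphism whenever they agree on abscissas. Both groups induce all affine bijections of abscissas, so every map of either group extends to $H_\lambda$. We again move sites to positions determined by their types. Lemma 4 handles sites with only old nodes.

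Suppose that a site contains two distinct lines. Then its root is a line and $i,j$ are new. Move the line among $i,j$ to $z=0$, and the point among them, if any, to the origin. Scaling $x$ and $z$ brings the root to $m,b\in\{0,1\}$. If there is no point and $m=1$, translate $x$ to obtain $b=0$. The type now determines $m$ and $b$.

In the remaining case, the site has a new node and at most one line. It meets at most one side-1 fibre, since side-1 nodes have only old neighbours. It has at most two points and at most two abscissas. Move the abscissas to 0 and 1 in order of appearance.

Maps fixing all abscissas act independently on old and new nodes. Step 2 of Appendix A normalises the old nodes. For the new nodes, use $z\mapsto dz+d'x+d''$:

- If there is a line, move it to $z=0$. At most one point of the site lies off it, and we scale that point to height 1.
- If there is no line, move the points to height 0. The exception is two distinct points with one abscissa, which we move to heights 0 and 1.

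*(Property $(\dagger)$ persists.)* If $u,v$ are old, the table handles old $w$. The counts for new $w$ depend only on $q$, on the sides of $u,v$, and on whether they share a fibre.

Now let $v$ be new; the case of new $u$ is symmetric. The parameter $\lambda$ enters only when $u,w$ are old and on opposite sides. As $w$ runs through a fibre, each offset then occurs once and $\tau(v,w)$ is constant. Thus neither $\tau(u,v)$ nor the multiset in $(\dagger)$ depends on $\lambda$. By the orbit property for the site $(u,v,v)$, the multiset depends only on $\tau(u,v)$ and $q$.

The proof of Lemma 5 now applies. For an absolute constant $C$, the graphs $H_\lambda$ with a given $q$ fall into at most $L^C$ classes of $\equiv_\pi$.

*(Arithmetic by counting.)* Call a function of node tuples *tame* if it is given by one fixed expression in $A$, $\delta$ and scalars depending only on $q$, using sums, products and summation over nodes. A relation is tame if its indicator is. If a tame function takes values in a fixed-length list of distinct numbers depending only on $q$, interpolation shows that its level sets are tame.

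The four kinds of nodes are tame, having degrees $2q+1$, $q+2$, $q+4$ and $q$. The offsets between the sides are tame by the description in B.2, where each number of common neighbours is 0 or 1.

Two side-0 nodes have $q$ common neighbours among the points if their abscissas agree, and none otherwise. Two lines have $0$, $1$ or $q$ common neighbours, and exactly one if and only if their slopes differ. So equality of abscissas and equality of slopes are tame.

The square of $\sum_w(-1)^{(2)}$, taken over side 1, is $(4q)^2$ if (2) is constant and 0 otherwise. Hence $R_\lambda$ is tame.

Let $E(u_1,u_2,u_3;u'_1,u'_2,u'_3)$ state that both triples satisfy the same relation $R_\rho$. Write $x_r,x'_r$ for their abscissas, and assume $x_1\ne x_2$ and $x'_1\ne x'_2$. We use parallel projection, as in von Staudt's classical constructions. Count the tuples of lines $\ell,\ell',g_1,g_2,g_3$ such that:

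- the $g_r$ have a common slope $m_0$, different from the slopes of $\ell$ and $\ell'$;
- each $g_r$ meets $\ell$ at abscissa $x_r$ and $\ell'$ at abscissa $x'_r$.

This count is tame. If $\ell,\ell'$ have coefficients $(m,b),(m',b')$, the lines $g_r$ exist, uniquely, exactly when
$$(m+m_0)x_r+b=(m'+m_0)x'_r+b'\qquad(r=1,2,3).$$
For each choice of $m_0$, $m'\ne m_0$ and $b'$, there is one admissible $(m,b)$ if $E$ holds and none otherwise. The count is thus $q^2(q-1)$ or 0, and $E$ is tame.

Fix side-0 nodes $u,v$ with $x_u\neq x_v$, and put $\langle z\rangle=(x_z+x_u)/(x_v+x_u)$. Each field element is represented by four nodes $z$. Moreover:

- $R_\lambda(u,v,z)$ says $\langle z\rangle=\lambda$;
- $E(v,u,z;u,v,z')$ says $\langle z'\rangle=1+\langle z\rangle$;
- $E(u,v,z';u,z,z'')$ says $\langle z\rangle\ne0$ and $\langle z''\rangle=\langle z\rangle\langle z'\rangle$.

Let $N(\lambda)$ count the pairs $(a,b)$ with $a(1+a)b(1+b)=\lambda$. In any solution all four factors are non-zero. Sum over $u,v$ and over seven nodes representing $a$, $1+a$, $b$, $1+b$, $a(1+a)$, $b(1+b)$ and the full product. This shows that $16q(q-1)\,4^7N(\lambda)$ is tame.

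A tame expression without free variables expands into homomorphism counts from a fixed finite set of graphs (cf. [11]). These factor over components. Each factor is a linear combination of subgraph counts of connected quotients. There are therefore fixed connected graphs $F_1,\dots,F_M$ whose subgraph counts in $H_\lambda$, together with $q$, determine $N(\lambda)$.

*(Many values.)* The equation $a(1+a)=s$ has $1+(-1)^{\mathrm{Tr}\,s}$ solutions. Hence
$$N(\lambda)=\sum_{s\ne0}\big(1+(-1)^{\mathrm{Tr}\,s}\big)\big(1+(-1)^{\mathrm{Tr}(\lambda/s)}\big)=q-3+K(\lambda),$$
where $K(\lambda)=\sum_{s\ne0}(-1)^{\mathrm{Tr}(s+\lambda/s)}$ is a Kloosterman sum. Lachaud and Wolfmann [8] proved that, as $\lambda$ ranges over $\mathbb F_q$, this sum takes every integer value congruent to $-1$ modulo 4 in $[-2\sqrt q,2\sqrt q]$.

So $N$ takes at least $\sqrt q-3$ values outside $\mathbb F_2$. For each large $q$, the count of some $F_i$ takes at least $(\sqrt q-3)^{1/M}$ values. One graph $F$ in the list does so for infinitely many $q$.

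Set $\eta=1/(5CM)$. Since $n=2q^2+8q$, we have $L^C=O(q^{2/(5M)})$, which is eventually smaller than this number of values. Two graphs in one class of $\equiv_\pi$ then have different counts of $F$. ∎

## C Proofs for Section 6 – Graphs with small orbits

We first show that the edges between two orbits have a short description, using a covering argument in the style of [5].

**Lemma 12.** Let $\mathcal B_s$ be the set of binary matrices with at most $s$ rows and at most $s$ columns whose group of row-and-column symmetries is transitive on rows. Then $\log|\mathcal B_s|=O(s\log^2(2s))$.

*Proof.* Suppose that there are $r$ rows, and let $U$ be the orbit of the first row under some subgroup. For a uniformly random symmetry $g$, the expected fraction of rows outside $U\cup gU$ is $(1-|U|/r)^2$. Adding a suitable generator thus reduces the uncovered fraction to at most its square.

Start from the trivial subgroup. After $t=\lceil2\log s\rceil$ steps the uncovered fraction is at most $(1-1/r)^{s^2}<1/r$, so it is zero. The matrix is determined by its dimensions, its first row and these $t$ generators. Hence $|\mathcal B_s|\le s^22^s(s!)^{2t}$. ∎

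*Proof of Theorem 10.* Put $s=\lfloor\kappa\sqrt n/\log n\rfloor$. Call a graph *good* if $n\ge2$ and its orbits have size at most $s$. On other graphs, $\pi^\star$ selects the whole graph for every root.

For each $s\ge1$, fix an injective code of length $\ell=O(s\log^2(2s))$ for $\mathcal B_s$. A good graph has $c\ge n/s\ge s\log^2 n/\kappa^2$ orbits. Choose $\kappa$ small enough that $c/2-3\ge6\ell$ always holds.

*(The policy.)* Make all choices deterministically on a canonical form of $G$. Let $Q$ be the set of unordered pairs of orbits, possibly equal, that are joined by an edge.

Split the orbits into four groups, each with at most $\lceil c/4\rceil$ orbits. One of the six unions of two groups contains at least $|Q|/6$ pairs of $Q$. Number the orbits $O_1,\dots,O_c$ with this union first. Put $h=2\lceil c/4\rceil$, and let $Q_0$ consist of the pairs of $Q$ within the first $h$ orbits. Then $|Q_0|\ge|Q|/6$.

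The adjacency block of each pair in $Q$ belongs to $\mathcal B_s$. Concatenate the codes of these blocks in lexicographic order of the pairs. This gives a message of $\ell|Q|$ bits.

A *slot* is a pair $(a,P)$ with $h<a<c$ and $P\in Q_0$. There are at least $(c/2-3)|Q_0|\ge\ell|Q|$ slots. Write the message into them in lexicographic order, padding with zeros.

For a root in $O_a$, take the subgraph induced by $O_1\cup\dots\cup O_a$. For each slot $(a,P)$ holding 0, delete the edges joining the orbits in $P$. Two canonical labellings differ by an automorphism, which preserves every orbit, so this policy satisfies (1).

*(Decoding.)* Let $v\in O_a$ and $i\in O_b$. Summing membership bits within subgraph $v$, and across subgraphs for node $i$, gives
$$r_v=|O_1|+\dots+|O_a|,\qquad d_i=|O_b|+\dots+|O_c|.$$
Consider the multiset, over all pairs $(v,i)$, of the records
$$\big(r_v,\ d_i,\ X_i,\ \{\!\{d_j: j\text{ adjacent to }i\text{ in subgraph }v\}\!\}\big).\tag{3}$$
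It determines $n$. It also determines whether the graph is good, since $r_v$ is constant exactly when it is not.

For a good graph, $r_v$ increases strictly with $a$ and $d_i$ decreases strictly with $b$. The multiset thus determines $c$, the indices $a,b$ of each record, and the size and attributes of each orbit. The records with $a=c$ describe the whole graph, so they determine $Q$ and $Q_0$. Those with $h<a<c$ reveal the bit in every slot. We recover the message, and with it $G$ up to isomorphism.

*(The network.)* One SUN layer computes $r_v$ and $d_i$, and a later one aggregates over neighbours in the subgraph. On two given graphs only finitely many feature values occur. A constant-depth ReLU network, implemented by pointwise SUN layers, can map these to distinct one-hot vectors. Do this before the neighbour sum and before the final sum pooling, so that both sums determine the multisets they aggregate. A constant number of layers then determines the multiset (3), which separates $G$ from $H$. ∎
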